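\documentclass[11pt]{article}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Reinforcement Learning with General Value Function Approximation:\\
A Short Proof via Independent Lists}
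\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Salakhutdinov and Yang (2020) bounded the regret of optimistic least-squares value iteration in terms of the eluder dimension and two log-covering numbers. The hard part is to find an exploration bonus with a short description, which they and later authors obtain by sensitivity sampling. We give a short, self-contained proof of their bound. We file the data into many short lists and let the bonus consult a few lists at random. This requires neither sensitivities nor uniform preservation of norms, and it turns the product of the two log-covering numbers into a sum. We also prove the theorem for the original bonus with its original parameters. That bonus needs only one counting lemma and one instance of Bernstein's inequality.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a large state space must predict the values of states it has never visited. A common approach is to fit the values by regression over a function class $\cF$, add a bonus that covers the error of the fit, and act greedily. \citet{wsy} proved that this method, $\cF$-LSVI, has regret $\wt{O}(\mathrm{poly}(dH)\sqrt{T})$ over $T$ steps. Here $H$ is the horizon, and $d$ bounds the eluder dimension and the log-covering numbers.

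The difficulty is that the bonus depends on the data and enters the target of the next regression. A union bound handles this dependence only if there are few possible bonuses. \citet{wsy} therefore build the bonus from a small weighted subsample that approximately preserves the distance between every two functions in $\cF$. Their proof takes ten lemmas and two propositions. This raises a question:
\begin{center}
\emph{How much of this machinery does the regret bound need?}
\end{center}
It needs very little, because the bonus has to be correct for only \emph{one} function: the error of the current regression. This function is unknown, but it is fixed before the bonus is drawn, and its total square on the data is small. If the data are spread over many disjoint lists, it is small on most lists. A few random lists thus include a good one, and a good list controls the error at every point that depends on it. A visited point that does not depend on a list is appended to it, and the eluder dimension limits how often this can happen. The whole analysis of this bonus is Lemma~\ref{lem:lists}. Two standard lemmas on regression and optimism, both proved here, then give the bound of \citet{wsy} in a sharper form.

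This argument changes the bonus subroutine. To prove the theorem for the algorithm to which it originally refers, Section~\ref{sec:original} treats the original subroutine as well, with two short lemmas in place of Lemma~\ref{lem:lists}. There, one count of lists replaces the two separate combinatorial arguments of the original proof. Moreover, every sensitivity is at least the reciprocal of the sample size, and this makes the three original lemmas about the subsample into three cases of one inequality. The only outside results we use are textbook concentration inequalities.

\subsection{Related Work}

\paragraph{Bandits.}
The eluder dimension is due to \citet{rvr}. Their Proposition~3 sorts points into independent sequences in order to count large confidence widths, and \citet[Lemma~1]{ovr} give an episodic version. Our lists come from that argument, and Lemma~\ref{lem:count} is a form of it. The exponential-moment treatment of least squares also follows \citet{rvr}. Sorting data by dyadic levels of uncertainty goes back to \citet{auer}, and \citet{whg} use it with the eluder dimension.

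\paragraph{RL with Linear Function Approximation.}
\citet{jywj} analyze optimistic value iteration through a union bound over the possible value functions, backward induction and a martingale bound. Section~\ref{sec:alg} follows this plan, as do \citet{wsy}.

\paragraph{RL with General Function Approximation.}
The bonus of \citet{wsy} rests on sensitivity sampling \citep{ls,fl}, and their Appendix~A uses independent sequences to estimate the sensitivities. \citet{kswy} make the sampling online, \citet{ajz} use the online version to implement a bonus oracle, and \citet{tran} adapt the original sampler to constrained problems. All of these rely on sensitivities. To our knowledge, using a few randomly drawn independent sequences as the bonus itself is new.

Two other approaches avoid bonuses. \citet{jlm} obtain a better bound under a weaker assumption, but their algorithm optimizes jointly over all $H$ value functions, which is not computationally efficient in general. \citet{ishfaq} perturb the regression and need an additional anti-concentration assumption. Like them, we amplify a constant probability of optimism by repetition.

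\section{Preliminaries}

\paragraph{Episodic Markov Decision Process.}
We consider a state space $\cS$, a finite action space $\cA$, a transition kernel $P$ and a reward $r:\cX\to[0,1]$, where $\cX=\cS\times\cA$. The agent plays $K$ episodes of length $H$, and $T=KH$. In episode $k$ it follows a policy $\pi^k$, visits the pairs $z_h^k=(s_h^k,a_h^k)$ for $h\le H$, and ends in $s_{H+1}^k$. Let $V_h^\pi$ be the expected reward of $\pi$ from step $h$ onward, and let $V_h^*,Q_h^*$ be the optimal value functions. The regret is
\[
\reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big).
\]

\paragraph{Additional Notations.}
We also number the steps by $t=(k-1)H+h$, writing $z_t=z_h^k$ and $s_t'=s_{h+1}^k$. The pairs seen before episode $k$ form the sequence $\cZ^k=(z_t)_{t\le(k-1)H}$. For any sequence $\cZ$ of pairs, $\|g\|_\cZ^2=\sum_{z\in\cZ}g(z)^2$, counting repetitions. For $V:\cS\to[0,H]$, put $f_V=r+PV$. The notation $O(\cdot)$ hides only absolute constants, and $\wt O(\cdot)$ also hides logarithms.

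\paragraph{Our Assumptions.}
The assumptions are those of \citet{wsy}. The agent is given a class $\cF$ of functions $\cX\to[0,H+1]$. We write $\cG=\{f-f':f,f'\in\cF\}$.

\begin{assum}\label{as:closed}
$f_V\in\cF$ for every $V:\cS\to[0,H]$.
\end{assum}

\begin{defn}[Eluder dimension]
A pair $z$ is \emph{$\eps$-independent} of a sequence $\cZ$ if some $g\in\cG$ has $\|g\|_\cZ\le\eps<|g(z)|$. Otherwise $z$ is \emph{$\eps$-dependent} on $\cZ$. We write $\dim_E(\cF,\eps)$ for the greatest length of a sequence in which, for some $\eps'\ge\eps$, each term is $\eps'$-independent of the earlier ones.
\end{defn}

\begin{assum}\label{as:cover}
For each $\eps>0$, the class $\cF$ has an $\eps$-cover $\cC(\cF,\eps)\subseteq\cF$ in the supremum norm, of size at most $\cN(\cF,\eps)$. The set $\cX$ has an $\eps$-cover $\cC(\cX,\eps)$ for the distance $\sup_{f\in\cF}|f(z)-f(z')|$, of size at most $\cN(\cX,\eps)$.
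\end{assum}

As usual, covering numbers are taken to be nonincreasing in $\eps$, and least-squares minimizers are assumed to exist. Taking $V$ constant shows that $r+c\in\cF$ for all $c\in[0,1]$. Hence, for $\eps<1$,
\begin{equation}\label{eq:const}
1\in\cG,\qquad \dim_E(\cF,\eps)\ge1,\qquad \cN(\cF,\eps)\ge 1/(2\eps).
\end{equation}

\paragraph{Concentration Inequalities.}
We use three standard facts.
\begin{itemize}
\item (Hoeffding's lemma.) If $\xi$ has mean zero and lies in an interval of length $H$, then $\EE e^{\theta\xi}\le e^{\theta^2H^2/8}$ for all real $\theta$.
\item (Azuma.) A sum of $T$ martingale differences, each bounded by $a$ in absolute value, exceeds $a\sqrt{2Tx}$ with probability at most $e^{-x}$.
\item (Bernstein.) A sum of independent centered variables, each bounded by $a$ in absolute value and with total variance at most $v$, has absolute value at least $x$ with probability at most $2\exp(-x^2/(2v+2ax/3))$.
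\end{itemize}

\section{Algorithm}

\paragraph{Overview.}
Algorithm~\ref{alg:main} is the $\cF$-LSVI algorithm of \citet{wsy}. It calls a bonus subroutine once for each $(k,h)$. We write $b_t=b_h^k(z_h^k)$ for the bonus at the visited pair.

\begin{algorithm}[ht]
\caption{$\cF$-LSVI}\label{alg:main}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\State $V_{H+1}^k\gets0$
\For{$h=H,\dots,1$}
\State $f_h^k\gets\argmin_{f\in\cF}\sum_{t\le(k-1)H}\big(f(z_t)-r(z_t)-V_{h+1}^k(s_t')\big)^2$
\State Obtain $b_h^k$ from the bonus subroutine
\State $Q_h^k\gets\min\{f_h^k+b_h^k,H\}$ and $V_h^k\gets\max_a Q_h^k(\cdot,a)$
\EndFor
\State Play one episode with the policy $\pi^k$ that is greedy for $Q_1^k,\dots,Q_H^k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Stable UCB via Independent Lists}

Let $\delta\in(0,1)$ be the failure probability, and put $\eta=T^{-1/2}$ and $d=\dim_E(\cF,\eta)$. The set of \emph{scales} is $E=\{\eta,2\eta,4\eta,\dots\}$, ending with the first value that is at least $H+1$. Define
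\[
q=\lceil\log_2(4T|E|/\delta)\rceil,\qquad
\beta=60H^2\Big(q|E|d\,\ln\big(1+\cN(\cX,\eta)\big)+\ln\big(T\cN(\cF,1/T)/\delta\big)\Big).
\]
For each $z\in\cX$, fix a point $\wh z\in\cC(\cX,\eta)$ within distance $\eta$ of $z$.

\begin{algorithm}[ht]
\caption{List bonus}\label{alg:lists}
\begin{algorithmic}[1]
\State \textbf{Initially:} for each $\eps\in E$, create $n_\eps=\lceil8\beta/\eps^2\rceil+qH$ empty lists of scale $\eps$.
\State \textbf{At call $(k,h)$:} at each scale draw $q$ lists, one at a time, uniformly among those not yet drawn in episode $k$. Return $b_h^k=\ell_h^k+2\eta$, where
\[
\ell_h^k(z)=\min\{\eps\in E:\wh z\text{ is $\eps$-dependent on each of the $q$ lists drawn at scale }\eps\}.
\]
\State \textbf{After episode $k$:} for each $h$ with $\ell_h^k(z_h^k)>\eta$, put $\eps=\ell_h^k(z_h^k)/2$. Among the lists of scale $\eps$ drawn at call $(k,h)$, choose one of which $\wh z_h^k$ is $\eps$-independent, and append $\wh z_h^k$ to it.
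\end{algorithmic}
\end{algorithm}

The minimum in Line~2 exists because $|g|\le H+1$ for all $g\in\cG$, so the largest scale always qualifies. The list required in Line~3 exists by the minimality of $\ell_h^k(z_h^k)$. The function $\ell_h^k$ always refers to the lists as they were when drawn.

\subsection{Computational Efficiency}

One evaluation of the bonus takes $q|E|=O(\log^2(T/\delta))$ independence tests, each against at most $d$ points. This is the same test that \citet{wsy} use to estimate sensitivities. Only the nonempty lists have to be stored, and they hold at most $T$ points in total.

\section{Theoretical Guarantee}

Part (b) below is Theorem~1 of \citet{wsy}. Part (a) is the same guarantee, sharpened, for the list bonus.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:closed} and~\ref{as:cover} hold, and let $T\ge2$.\footnote{For $T=1$ the right side of \eqref{eq:iota} tends to $0$ as $\delta\to1$, so this case must be excluded. \citet{wsy} take $T$ sufficiently large in their Proposition~2.} With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies $\reg(K)\le\sqrt{\iota H^2T}$, where
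\begin{equation}\label{eq:iota}
\iota\le C\log^2(T/\delta)\cdot\dim_E^2(\cF,\delta/T^3)\cdot\ln\big(\cN(\cF,\delta/T^2)/\delta\big)\cdot\log\big(\cN(\cX,\delta/T)\,T/\delta\big)
\end{equation}
and $C$ is an absolute constant. This holds in each of the following cases.
\begin{enumerate}
\item[(a)] The bonus is that of Algorithm~\ref{alg:lists}. In this case one even has
\begin{equation}\label{eq:sharp}
\iota=O\Big(d^2\log^2(T/\delta)\ln\big(2\cN(\cX,\eta)\big)+d\ln\cN(\cF,1/T)\Big).
\end{equation}
\item[(b)] The bonus is that of \citet{wsy}, restated as Algorithm~\ref{alg:original}.
\end{enumerate}
\end{thm}

\begin{remark}
For linear classes of dimension $p$, \eqref{eq:sharp} gives regret $\wt O(\sqrt{p^3H^2T})$, while \eqref{eq:iota} gives $\wt O(\sqrt{p^4H^2T})$. The gain arises because a list bonus depends on $\wt O(d)$ data points, with no factor $\log\cN(\cF,\cdot)$. Remark~3 of \citet{wsy} asks for a smaller subsample and a better regret bound. Part (a) provides both, though with a different sampling rule.
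\end{remark}

The proof uses the following two properties of a bonus, together with a bound on $\sum_tb_t$.

\paragraph{The Stable Bonus Function.}
We call a subroutine \emph{$\cW$-stable} if its output always lies in $\cW$, a finite, non-random set of nonnegative functions. Stability will bound the squared regression error by
\[
\Gamma(\cW)=60H^2\ln\big(T\,|\cW|\,\cN(\cF,1/T)/\delta\big).
\]

\paragraph{The Confidence Region.}
We call a subroutine \emph{valid at level $\gamma$} if the following holds at every call $(k,h)$, conditionally on all that precedes the call. For each fixed $f\in\cF$ with $\|f-f_h^k\|_{\cZ^k}^2\le\gamma$,
\[
\Pr\big[\,|f-f_h^k|\le b_h^k\text{ on all of }\cX\,\big]\ge1-\delta/(4T).
\]
The event is allowed to depend on $f$. This is what makes the next lemma easy.

\subsection{Analysis of the Stable Bonus Function}

\begin{lem}\label{lem:lists}
Algorithm~\ref{alg:lists} has the following properties.
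\begin{enumerate}
\item[(i)] It is $\cW$-stable for a set $\cW$ with $\Gamma(\cW)\le\beta$.
\item[(ii)] It is valid at level $\beta$.
\item[(iii)] It always satisfies $\sum_tb_t\le26\sqrt{\beta dT}+16qH^2d$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A list is drawn at most once per episode, so it gains at most one point per episode. Thus each entry of a list of scale $\eps$ is $\eps$-independent of all earlier entries, and the list has length at most $d$. A bonus is determined by $q|E|$ such lists, so we can take $|\cW|\le(1+\cN(\cX,\eta))^{q|E|d}$.

(ii) Let $g=f-f_h^k$ satisfy $\|g\|_{\cZ^k}^2\le\beta$. We have $|g(\wh z)-g(z)|\le2\eta$, and each past step is stored at most once. Summing over all lists $\cL$ therefore gives
\[
\sum_\cL\|g\|_\cL^2\le\big(\sqrt\beta+2\eta\sqrt T\big)^2\le4\beta.
\]
Call a list of scale $\eps$ \emph{good} if $\|g\|_\cL\le\eps$. At most $4\beta/\eps^2$ lists of this scale are not good, while each draw chooses among at least $8\beta/\eps^2$ lists. Hence a good list is drawn at every scale, except with probability $|E|2^{-q}\le\delta/(4T)$. In that case take any $z$ and let $\eps=\ell_h^k(z)$. Then $\wh z$ is $\eps$-dependent on a good list of scale $\eps$, so $|g(\wh z)|\le\eps$ and $|g(z)|\le\eps+2\eta=b_h^k(z)$.

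(iii) Each step with $\ell_h^k(z_h^k)=2\eps>\eta$ adds a point to a list of scale $\eps$. There are thus at most $\min\{T,n_\eps d\}$ such steps. We have $n_\eps\le8\beta/\eps^2+2qH$, and the scales below the largest one sum to at most $4H$. Therefore
\[
\sum_tb_t\le3\eta T+2\sum_{\eps\in E}\min\{\eps T,\,8\beta d/\eps\}+16qH^2d.
\]
The sum over $E$ consists of two geometric series, each at most $2\sqrt{8\beta dT}$.
\end{proof}

\subsection{Analysis of the Algorithm}\label{sec:alg}

The next two lemmas apply to any bonus subroutine.

\begin{lem}[Regression Error]\label{lem:regression}
Suppose the subroutine is $\cW$-stable. With probability at least $1-\delta/4$, for all $k$ and $h$,
\[
\big\|f_h^k-f_{V_{h+1}^k}\big\|_{\cZ^k}^2\le\Gamma(\cW).
\]
\end{lem}

\begin{proof}
For $f\in\cF$ and $V:\cS\to[0,H]$, write $g_t=f(z_t)-f_V(z_t)$ and $\xi_t=V(s_t')-PV(z_t)$, and put
\[
\Phi_k(f,V)=\sum_{t\le(k-1)H}(4g_t\xi_t-g_t^2).
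\]
At $(f,V)=(f_h^k,V_{h+1}^k)$, the minimizer $f$ fits at least as well as $f_V\in\cF$. That is, $\sum(g_t-\xi_t)^2\le\sum\xi_t^2$, which rearranges to $\sum g_t^2\le\Phi_k(f,V)$. It remains to bound $\Phi_k$ at this pair.

For fixed $(f,V)$, apply Hoeffding's lemma conditionally at each step, with $\theta=2g_t/H^2$. This gives $\EE\exp(\Phi_k/(2H^2))\le1$, and so $\Pr[\Phi_k>2H^2x]\le e^{-x}$. Let $N=\cN(\cF,1/T)$. Let $\cV$ consist of $0$ and the functions $\max_a\min\{(f+b)(\cdot,a),H\}$ with $f\in\cC(\cF,1/T)$ and $b\in\cW$, so that $|\cV|\le2N|\cW|$. By a union bound, with probability at least $1-\delta/4$,
\[
\Phi_k\le2H^2\ln(8TN^2|\cW|/\delta)\quad\text{on }\cC(\cF,1/T)\times\cV,\text{ for all }k.
\]
The pair $(f_h^k,V_{h+1}^k)$ is within $1/T$ of a member of this finite set in each coordinate. Moving to that member changes $g_t$ and $\xi_t$ by at most $2/T$ each. Since $|g_t|\le2H$ and $|\xi_t|\le H$, it changes $\Phi_k$ by at most $32H$. Finally, $2H^2\ln(8TN^2|\cW|/\delta)+32H\le\Gamma(\cW)$ because $T\ge2$.
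\end{proof}

\begin{lem}[Regret Decomposition]\label{lem:regret}
Suppose the subroutine is $\cW$-stable and valid at level $\Gamma(\cW)$. With probability at least $1-3\delta/4$,
\[
\reg(K)\le2\sum_tb_t+2H\sqrt{2T\ln(4/\delta)}.
\]
\end{lem}

\begin{proof}
The function $f_{V_{h+1}^k}\in\cF$ is determined before call $(k,h)$. By validity, the probability that it satisfies the bound of Lemma~\ref{lem:regression} but violates
\begin{equation}\label{eq:cover}
\big|f_h^k-f_{V_{h+1}^k}\big|\le b_h^k
\end{equation}
is at most $\delta/(4T)$. So \eqref{eq:cover} holds for all $(k,h)$ with probability at least $1-\delta/2$.

On this event, $V_{h+1}^k\ge V_{h+1}^*$ implies $Q_h^k\ge\min\{r+PV_{h+1}^k,H\}\ge Q_h^*$. Backward induction gives $V_1^k\ge V_1^*$. With $\Delta_h^k=V_h^k-V_h^{\pi^k}$, it follows that $\reg(K)\le\sum_k\Delta_1^k(s_1^k)$. Since $\pi^k$ is greedy, \eqref{eq:cover} also gives
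\[
\Delta_h^k(s_h^k)\le2b_t+\Delta_{h+1}^k(s_{h+1}^k)+\zeta_t,\qquad\text{where }\zeta_t=P\Delta_{h+1}^k(z_t)-\Delta_{h+1}^k(s_t').
\]
Summing, $\reg(K)\le2\sum_tb_t+\sum_t\zeta_t$. The $\zeta_t$ are martingale differences bounded by $2H$, so Azuma's inequality with $x=\ln(4/\delta)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By Lemmas~\ref{lem:lists} and~\ref{lem:regret} and the trivial bound $\reg(K)\le T$, with probability at least $1-\delta$,
\[
\reg(K)\le O\big(\sqrt{\beta dT}\big)+\min\{T,32qH^2d\}.
\]
The minimum is at most $\sqrt{32qH^2dT}\le\sqrt{\beta dT}$. Thus $\iota=O(\beta d/H^2)$, which gives \eqref{eq:sharp}. This implies \eqref{eq:iota}, because $\dim_E$ and $\cN$ are nonincreasing in the scale and, by \eqref{eq:const}, each factor in \eqref{eq:iota} is bounded below by a positive constant.
\end{proof}

\section{The Original Bonus Function}\label{sec:original}

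We now prove part (b), using Lemmas~\ref{lem:regression} and~\ref{lem:regret} as they stand. The parameters of \citet{wsy} are
\begin{gather*}
\lambda=\frac{\delta}{16T},\qquad\rho=\frac1{16}\sqrt{\frac\delta T},\qquad d_0=\dim_E(\cF,\lambda/T),\qquad J=\log(64H^2T^2/\delta),\\
m=6912\,d_0J\ln T\cdot\ln\big(4\cN(\cF,\delta/(576T))/\delta\big),\qquad\beta_0=c'H^2\Lambda.
\end{gather*}
Here $c'$ is a sufficiently large absolute constant, $\log$ may have base $2$ or $e$, and
\[
\Lambda=d_1\log^2(T/\delta)\ln\big(\cN(\cF,\delta/T^2)/\delta\big)\log\big(\cN(\cX,\delta/T)\,T/\delta\big),\qquad d_1=\dim_E(\cF,\delta/T^3).
\]
Thus \eqref{eq:iota} reads $\iota\le Cd_1\Lambda$. Algorithm~\ref{alg:original} combines their Algorithms~2 and~3.\footnote{We correct two misprints. Their threshold $m$ has $566$ where their own parameters give $576=2\cdot72\cdot4$. Their rule for rounding a pair is read as rounding in the distance of Assumption~\ref{as:cover}.}

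\begin{algorithm}[ht]
\caption{Sensitivity bonus \citep{wsy}}\label{alg:original}
\begin{algorithmic}[1]
\State \textbf{Input:} $\bar f=f_h^k$ and $\cZ=\cZ^k=(z_1,\dots,z_n)$.
\State Let $\sigma_i=\sup\{g(z_i)^2/\|g\|_\cZ^2:g\in\cG,\ \|g\|_\cZ^2\ge\lambda\}$.
\State Let $p_i$ be the least reciprocal of a positive integer with $p_i\ge\min\{1,L\sigma_i\}$, where
\[
L=288\ln\big(4\cN(\cF,\delta/(576\sqrt{nT}))/\delta\big).
\]
\State Independently set $w_i=1/p_i$ with probability $p_i$, and $w_i=0$ otherwise. Let $\cZ'$ contain $w_i$ copies of $z_i$ for each $i$.
\State Empty $\cZ'$ if $|\cZ'|\ge4T/\delta$ or if it has more than $m$ distinct elements.\label{line:discard}
\State Round $\bar f$ to $\wh f\in\cC(\cF,\rho)$. Round each point of $\cZ'$ to $\cC(\cX,\rho)$, obtaining $\wh\cZ$.
\State \Return $b(z)=\sup_{f,f'\in\wh\cF}(f(z)-f'(z))$, where $\wh\cF=\{f\in\cF:\|f-\wh f\|_{\wh\cZ}^2\le3\beta_0+2\}$.
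\end{algorithmic}
\end{algorithm}

For $T<576$, part (b) follows from $\reg(K)\le T\le24\sqrt T$. We assume $T\ge576$ from now on. The lists now appear only in the analysis, where one count bounds both the sensitivities and the bonuses.

\begin{lem}[Counting]\label{lem:count}
Let $z_1,\dots,z_n\in\cX$, let $B,\eps>0$, and let $\tau\ge1$ be an integer. There are at most $(B/\eps^2+\tau)\dim_E(\cF,\eps)$ indices $i$ for which some $g\in\cG$ satisfies
\[
|g(z_i)|>\eps\qquad\text{and}\qquad\sum_{j\le i-\tau}g(z_j)^2\le B.
\]
\end{lem}

\begin{proof}
File these indices, in increasing order, into $\lfloor B/\eps^2\rfloor+\tau$ lists. When $i$ arrives with its function $g$, at most $\tau-1$ lists contain an index above $i-\tau$. More than $B/\eps^2$ lists remain, so $g$ has norm at most $\eps$ on one of them. Append $i$ to that list. Every entry is then $\eps$-independent of the earlier entries of its list, so no list is longer than $\dim_E(\cF,\eps)$.
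\end{proof}

\begin{lem}[Subsampling]\label{lem:sample}
Fix the input of Algorithm~\ref{alg:original}. With probability at least $1-\delta/(4T)$, for all $f\in\cF$, each of $\|f-\bar f\|_\cZ$ and $\|f-\wh f\|_{\wh\cZ}$ is at most twice the other plus $3$.
\end{lem}

\begin{proof}
The case $n=0$ is trivial, so let $n\ge1$.

\emph{Sensitivities.} Since $1\in\cG$, we have $1/n\le\sigma_i\le1$. Suppose $\sigma_i>x$, where $1/T\le x\le1$. Then there are $g\in\cG$ and an integer $j\ge0$ with
\[
e^j\lambda\le\|g\|_\cZ^2<e^{j+1}\lambda\qquad\text{and}\qquad g(z_i)^2>xe^j\lambda.
\]
Here $j\le J$, because $\|g\|_\cZ^2\le4H^2T$. For each $j$, apply Lemma~\ref{lem:count} with $\tau=1$, $B=e^{j+1}\lambda$ and $\eps=\sqrt{xe^j\lambda}\ge\lambda/T$. It allows at most $(e/x+1)d_0\le4d_0/x$ such indices $i$. Hence
\[
\sum_i\sigma_i=\int_0^1\#\{i:\sigma_i>x\}\,dx\le1+4(J+1)d_0\ln T\le S:=6d_0J\ln T.
\]

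\emph{Concentration.} Suppose $R>0$, $0\le u_i\le\sigma_iR$ and $\sum_iu_i\le R$. If $p_i=1$, then $w_iu_i$ is constant. Otherwise $w_iu_i$ lies in $[0,R/L]$ and has variance at most $u_iR/L$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Big|\sum_iw_iu_i-\sum_iu_i\Big|\le R/2\qquad\text{except with probability }2e^{-L/10}.
\end{equation}
We apply this to three kinds of vector $u$.
\begin{itemize}
\item Take $u_i=1$ and $R=n$. This gives $|\cZ'|\le3T/2$.
\item Take $u_i=p_i\le2L\sigma_i$ and $R=2LS\le m/2$. This shows that fewer than $m$ indices are sampled.
\item Take $u_i=g(z_i)^2$ and $R=\|g\|_\cZ^2+1$, for each $g=f_0-\bar f$ with $f_0\in\cC(\cF,\rho)$. The condition $u_i\le\sigma_iR$ holds by definition if $\|g\|_\cZ^2\ge\lambda$, and otherwise because $u_i<\lambda\le1/n$. By \eqref{eq:bern}, each of $\|g\|_\cZ$ and $\|g\|_{\cZ'}$ is at most twice the other plus $1$.
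\end{itemize}
Let $N=\cN(\cF,\rho)$. We have $L\ge288\ln(4N/\delta)$, and $N\ge\sqrt T$ by \eqref{eq:const}. The total failure probability is therefore at most $2(N+2)(\delta/(4N))^3\le\delta/(4T)$. Outside this event, the first two items show that Line~\ref{line:discard} leaves $\cZ'$ unchanged.

\emph{Rounding.} Given $f\in\cF$, choose $f_0\in\cC(\cF,\rho)$ within $\rho$ of $f$, and let $g=f_0-\bar f$. Then $\|f-\bar f\|_\cZ$ is within $\rho\sqrt T\le1/2$ of $\|g\|_\cZ$. The value of $f-\wh f$ at the rounding of $z$ is within $4\rho$ of $g(z)$. So $\|f-\wh f\|_{\wh\cZ}$ is within $4\rho\sqrt{3T/2}\le1/2$ of $\|g\|_{\cZ'}$. The third item now gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Stability.} The bonus is determined by $\wh f$ and by at most $m$ points of $\cC(\cX,\rho)$ with multiplicities below $4T/\delta$. So the subroutine is $\cW$-stable with
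\[
|\cW|\le\cN(\cF,\rho)\big(1+4T\cN(\cX,\rho)/\delta\big)^m.
\]
As $T\ge576$, we have $\lambda/T\ge\delta/T^3$, $\delta/(576T)\ge\delta/T^2$ and $\rho\ge\delta/T$. Hence $\Gamma(\cW)=O(H^2\Lambda)$, and $\beta_0\ge9\Gamma(\cW)\ge9$ when $c'$ is large enough.

\emph{Validity.} On the event of Lemma~\ref{lem:sample}, $\|f-\bar f\|_\cZ^2\le\beta_0/9$ implies $\|f-\wh f\|_{\wh\cZ}\le\frac23\sqrt{\beta_0}+3\le\sqrt{3\beta_0}$. Thus $\wh\cF$ contains every such $f$, including $\bar f$, and $|f-\bar f|\le b$. So Lemma~\ref{lem:regret} applies.

\emph{Sum of the bonuses.} With probability at least $1-\delta/4$, the event of Lemma~\ref{lem:sample} holds at all $T$ calls. Then every $f\in\wh\cF$ satisfies $\|f-\bar f\|_\cZ\le2\sqrt{3\beta_0+2}+3\le5\sqrt{\beta_0}$. If $b_t>\eps$, some $g\in\cG$ therefore has $g(z_t)>\eps$ and $\|g\|_{\cZ^k}^2\le100\beta_0$. Since $\cZ^k$ contains all steps up to $t-H$, Lemma~\ref{lem:count} applies with $\tau=H$ and $B=100\beta_0$. Using it for $\eps\ge\theta:=10\sqrt{\beta_0d_1/T}\ge\delta/T^3$, we get
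\[
\sum_tb_t=\int_0^{H+1}\#\{t:b_t>\eps\}\,d\eps\le\theta T+\frac{100\beta_0d_1}{\theta}+2H^2d_1=20\sqrt{\beta_0d_1T}+2H^2d_1.
\]
By Lemma~\ref{lem:regret}, with probability at least $1-\delta$,
\[
\reg(K)\le O\big(\sqrt{\beta_0d_1T}\big)+\min\{T,4H^2d_1\}=O\big(\sqrt{d_1\Lambda H^2T}\big).\qedhere
\]
\end{proof}

\begin{remark}
The bound $\sigma_i\ge1/n$ also fills a small gap in the original proof. There, $|\cZ'|$ is controlled by Markov's inequality with failure probability $\delta/4$ per call, which does not permit a union bound over $T$ calls. Lemma~\ref{lem:sample} gives the required probability without changing the algorithm.
\end{remark}

\section{Conclusion}

The regret bound for $\cF$-LSVI needs a bonus that has a short description, covers one fixed error function, and has a small sum along the trajectory. With randomly drawn independent lists, all three properties follow almost directly from the definition of the eluder dimension. The same lists, used only in the analysis, give a short proof for the original bonus. We leave open whether the list bonus can be analyzed without a cover of the state-action space.

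\end{document}
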